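\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tr}{^{\rm T}}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bu}{\mathbf u}

\title{Limits of Mixed-Norm Screening:\\ Sharp Sensitivity Bounds for Multi-Task Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Sequential screening discards a group when its dual constraint has enough slack at the previous value of the regularization parameter. We determine how much slack is needed in $\ell_1/\ell_q$-regularized multi-task regression. For almost every data matrix with $d\ge2$ linearly independent features, $k$ tasks, a relative parameter step $\delta\le1$ and $1<q\le\infty$, the answer is
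$\min\{k^{|1/q-1/2|}\delta,\ \delta^{(1-1/q)^{d-1}}\}$,
up to factors independent of $k$ and $\delta$. For $q=1$ it is $\delta$. The first term is the Euclidean estimate behind the Smin rule of Wang, Liu and Ye and its successors. The second term and the matching lower bound are new. They show that the sensitivity is Lipschitz uniformly in the number of tasks exactly when $q\in\{1,2,\infty\}$. For every other $q$, we construct a nearly orthonormal data matrix with $O(\log\log k)$ features on which a feature orthogonal to all responses becomes active within a step $k^{-|1/q-1/2|}(\log k)^{O(1)}$ of $\lambda_{\max}$. It follows that every safe rule using the information available to the basic Smin rule can have rejection ratio zero at such a step. This step is optimal up to the logarithmic factor.
\end{abstract}

\section{Introduction}

Mixed-norm regularization is a standard way to select features shared by several regression tasks. Given a data matrix $A=[\ba_1,\ldots,\ba_d]\in\mathbb R^{m\times d}$ with unit columns and responses $Y\in\mathbb R^{m\times k}$ for $k$ tasks, one solves
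\begin{equation}\label{eq:problem}
\min_{X\in\mathbb R^{d\times k}}\ \frac12\|AX-Y\|_F^2+\lambda\sum_{i=1}^d\|X^i\|_q ,
\end{equation}
where $\lambda>0$, $1\le q\le\infty$, and the row $X^i$ is the $i$-th group. A group is \emph{active} if it is nonzero in the solution. Wang, Liu and Ye~\cite{WLY} gave a solver and a safe screening method, Smin, for $\ell_1/\ell_q$-regularized least squares with any $q$. Problem (\ref{eq:problem}) is the model in their simulation study.

Their screening method rests on a bound for the movement of the dual solution as $\lambda$ varies. The bound is Euclidean, whereas the screening test uses the norm dual to $\ell_q$. Converting between the two costs a power of the group size $k$. One may hope that this loss is avoidable in (\ref{eq:problem}), because all tasks share one matrix and the loss function does not couple them. In this paper, we determine how far it can be reduced.

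\subsection{Screening Methods for (\ref{eq:problem})}

Let $p=q/(q-1)$ be the conjugate exponent, let $X^*(\lambda)$ be a solution, and let $\Theta^*(\lambda)=(Y-AX^*(\lambda))/\lambda$ be the dual solution. The primal solution is zero if and only if $\lambda\ge\lambda_{\max}:=\max_i\|\ba_i\tr Y\|_p$. We call
\[
1-\|\ba_i\tr\Theta^*(\lambda)\|_p\in[0,1]
\]
the \emph{margin} of group $i$ at $\lambda$. A group with positive margin is inactive. A sequential rule knows $\Theta^*(\lambda')$ and discards groups at some $\lambda''<\lambda'$. A basic rule is the case $\lambda'=\lambda_{\max}$. We call $\lambda'/\lambda''-1$ the \emph{step}. A rule is \emph{safe} if it never discards an active group.

Smin encloses $\Theta^*(\lambda'')$ in a Euclidean ball and bounds $\|\ba_i\tr\Theta\|_p$ over that ball. The strong rules~\cite{Strong} assume instead that the residual correlations are Lipschitz in $\lambda$ with constant one, and they are not safe in general. The following quantity measures the best guarantee that can be given in terms of the margin.

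\begin{definition}[Critical Margin]
Let $A$ have full column rank. The critical margin $\mathcal M_q(A,k,\delta)$ is the supremum of the margin at $\lambda'$ of a group that is active at $\lambda''$, over all $Y\in\mathbb R^{m\times k}$ and all $0<\lambda''<\lambda'\le\lambda_{\max}$ with step at most $\delta$.
\end{definition}

Thus discarding all groups whose margin exceeds $M$ is safe, for all responses and all steps up to $\delta$, if and only if $M\ge\mathcal M_q(A,k,\delta)$.

\subsection{Main Contributions}

Write $\gamma=|1/q-1/2|$. Our results have two parts.

\begin{enumerate}
\item We prove a sensitivity bound that does not depend on the number of tasks. Suppose that $q>1$ and that the groups active at $\lambda'$ or $\lambda''$ correspond to $s$ linearly independent features. Then the residual correlations are H\"older continuous in $\ell_p$ with exponent $(1-1/q)^s$, uniformly in $k$ and $Y$ (Theorem~\ref{thm:upper}). For $q=\infty$, this removes a factor $\sqrt k$ from the Euclidean estimate.

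\item We prove matching lower bounds. For almost every $A$ with $2\le d\le m$, all $k\ge1$ and all $0<\delta\le1$,
\begin{equation}\label{eq:main}
\mathcal M_q(A,k,\delta)\asymp
\begin{cases}
\min\big\{k^{\gamma}\delta,\ \delta^{(1-1/q)^{d-1}}\big\}, & 1<q\le\infty,\\
\delta, & q=1,
\end{cases}
\end{equation}
with constants depending only on $A$ and $q$ (Theorem~\ref{thm:main}). The optimal exponent that is uniform in $k$ therefore equals $1$ at $q=2$, but it tends to $2^{-(d-1)}$ as $q\to2$.

For $q\notin\{1,2,\infty\}$, we also construct a nearly orthonormal matrix with $O(\log\log(1/\delta))$ features on which a group of margin one becomes active within a step $\delta$ (Theorem~\ref{thm:jump}). This number of features is optimal, and for $q\in\{1,2\}$ one would need $\Omega(\delta^{-2})$. The example shows that, in the worst case, the information used by the basic Smin rule supports steps of order $k^{-\gamma}$ and no more, up to logarithmic factors (Corollary~\ref{cor:rules} and Remark~\ref{rem:match}).
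\end{enumerate}

\subsection{Related Work}

Screening: Safe rules were introduced in~\cite{SAFE}. The work closest to ours is~\cite{WLY}. Euclidean estimates of the same kind underlie EDPP~\cite{EDPP} and the multi-task rule DPC for $q=2$~\cite{DPC}. Dynamic and Gap Safe rules~\cite{Dynamic,Gap} shrink a Euclidean ball while the solver runs, and~\cite{Ident} bounds the number of iterations they need. For the Lasso, the strong rules are safe when $(A\tr A)^{-1}$ is diagonally dominant~\cite{Strong}. We are not aware of an earlier sensitivity bound that is uniform in $k$ for $q\notin\{1,2\}$, or of a lower bound on the effect of $k$.

Stability: Optimality and uniqueness for general $q$ are studied in~\cite{Vogt}. Lipschitz stability of the solution map is analyzed for the Lasso in~\cite{Berk} and for a large class of regularizers in~\cite{Cui}. These results are local and concern a fixed dimension, where the choice of norm only affects constants. The local error bound used to prove linear convergence holds for $q\in[1,2]\cup\{\infty\}$ and can fail for $2<q<\infty$~\cite{Zhou}. That dichotomy differs from ours, which also separates $1<q<2$ from $q=2$.

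Worst-Case Constructions: Exponentially long regularization paths are built in~\cite{Gartner,Mairal} from data with widely separated scales. We borrow the idea of separating scales, but we put the scales in the responses and keep the data matrix fixed. H\"older exponents that multiply along a chain of constraints are familiar from error bounds for degenerate conic systems~\cite{Sturm,Lindstrom}. Here they arise although the objective is strongly convex and the dual is strictly feasible.

\subsection{Notation}

For a matrix $Z$, we write $Z^i$ for a row, $\mathbf z_j$ for a column and $z_{ij}$ for an entry. The spectral norm is $\|\cdot\|$, and $A_S$ consists of the columns of $A$ indexed by $S$. Our $p$ is the $\bar q$ of~\cite{WLY}, so $1/p=1-1/q$ and $\gamma=|1/p-1/2|$. One and two primes refer to $\lambda'$ and $\lambda''$, and $\Delta z=z''-z'$. Dots denote derivatives. We write $f\asymp g$ if $f/g$ lies between two positive constants.

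\section{Sensitivity of the Optimal Solution to (\ref{eq:problem})}\label{s:upper}

In this section, $\lambda'=(1+\delta)\lambda''$ with $0<\delta\le1$, and $X',X''$ are solutions at $\lambda',\lambda''$. Let $S$ be a set of $s\ge1$ groups that contains all nonzero rows of both. We assume that the eigenvalues of $G=A_S\tr A_S$ lie in $[1/\kappa,\kappa]$. The other columns are arbitrary, so $d$ may exceed $m$.

\subsection{Properties of the Optimal Solution}

A matrix $X$ solves (\ref{eq:problem}) if and only if $Z=A\tr(Y-AX)/\lambda$ satisfies
\begin{equation}\label{eq:kkt}
\|Z^i\|_p\le1\quad\text{and}\quad\langle Z^i,X^i\rangle=\|X^i\|_q\qquad\text{for all } i.
\end{equation}
We keep only the rows in $S$ and put $U'=X'/\lambda''$ and $U''=X''/\lambda''$. Both are divided by $\lambda''$. Since $\lambda'Z'+GX'=A_S\tr Y=\lambda''Z''+GX''$, we have
\begin{equation}\label{eq:diff}
\Delta Z+G\,\Delta U=\delta Z'.
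\end{equation}
For a unit vector $\ba$, the row $\ba\tr A_S\Delta U$ is the change in the correlation of $\ba$ with the residual, up to the factor $-\lambda''$. The first lemma is a form of the Euclidean estimate of~\cite{WLY,EDPP}.

\begin{lemma}\label{lem:euclid}
For every unit vector $\ba$, we have $\|\ba\tr A_S\Delta U\|_p\le\sqrt{\kappa s}\,k^\gamma\delta$. If $q=1$, the factor $k^\gamma$ can be omitted.
\end{lemma}

\begin{proof}
By (\ref{eq:kkt}) and H\"older's inequality, $\langle\Delta Z,\Delta U\rangle\ge0$. Taking the inner product of (\ref{eq:diff}) with $\Delta U$ gives $\|A_S\Delta U\|_F^2\le\delta\|Z'\|_F\|\Delta U\|_F$. Hence $\|A_S\Delta U\|_F\le\delta\sqrt\kappa\|Z'\|_F$. The bound follows from
\[
\|Z'\|_F\le\sqrt s\,k^{\max\{1/2-1/p,\,0\}},\qquad \|\cdot\|_p\le k^{\max\{1/p-1/2,\,0\}}\|\cdot\|_2 .
\]
If $q=1$, then $p=\infty$ and the tasks decouple, so we apply the case $k=1$ to each task.
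\end{proof}

\subsection{Linearizing the Optimality Conditions}

Let now $q>1$, and put $\varphi(z)=|z|^p/p$. For either solution, set $\mu_i=\|U^i\|_q$. By the equality case of H\"older's inequality, (\ref{eq:kkt}) implies
\begin{equation}\label{eq:mult}
u_{ij}=\mu_i g_{ij}\ \text{ with }\ g_{ij}\in\partial\varphi(z_{ij}),\qquad\text{and}\qquad \mu_i>0\ \Rightarrow\ \|Z^i\|_p=1 .
\end{equation}
The tasks are coupled only through the $s$ multipliers $\mu_i$. The next lemma splits the change in one entry into a part due to $z$ and a part due to $\mu$.

\begin{lemma}\label{lem:scalar}
Let $1\le p<\infty$, $\mu',\mu''\ge0$, $g'\in\partial\varphi(z')$, $g''\in\partial\varphi(z'')$, and $R=\max\{|z'|,|z''|\}>0$. Put $z_t=z'+t\Delta z$ and $h=\int_0^1\dot\varphi(z_t)\,dt$. Then there is $D\ge0$ such that
\begin{equation}\label{eq:secant}
\mu''g''-\mu'g'=D\,\Delta z+h\,\Delta\mu ,
\end{equation}
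and $f=h\Delta\mu/(1+D)$ satisfies at least one of the following, where $C_p$ depends only on $p$:
\begin{itemize}
\item[(a)] $|f|^p\le C_p|hf|$;
\item[(b)] $R\le|\Delta z|$, \ $|f|\le C_pR$, \ and \ $|\Delta\mu|R^{p-2}\le C_pD$.
\end{itemize}
\end{lemma}

\begin{proof}
Note that $|h|\le R^{p-1}$. If $\Delta z=0$, then $g'=g''=h$, and we take $D=(p-1)|\Delta\mu|R^{p-2}$. Otherwise $h$ is the slope of the secant of $\varphi$ through $z'$ and $z''$, and we take
\begin{equation}\label{eq:D}
D=\mu''\,\frac{g''-h}{\Delta z}+\mu'\,\frac{h-g'}{\Delta z}.
\end{equation}
Both quotients are nonnegative by convexity, and (\ref{eq:secant}) holds in either case.

Suppose that $p>1$. The quotients in (\ref{eq:D}) equal $\int_0^1t\ddot\varphi(z_t)\,dt$ and $\int_0^1(1-t)\ddot\varphi(z_t)\,dt$. On an interval of length $1/4$ we have $R/2\le|z_t|\le R$, and there $\ddot\varphi(z_t)\ge(p-1)2^{-p}R^{p-2}$. Hence $D\ge c_p|\Delta\mu|R^{p-2}$ with $c_p=(p-1)2^{-p-5}$. This also holds when $\Delta z=0$. It follows that $|f|\le R/c_p$.

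We now distinguish two cases. First let $|h|\ge R^{p-1}/(2p)$. If $p>1$, then $|f|^{p-1}\le2pc_p^{1-p}|h|$, which gives (a). If $p=1$, then $|h|\ge1/2$, which also gives (a).

Next let $|h|<R^{p-1}/(2p)$. If $z'z''\ge0$, we would have $|h|\ge\int_0^1(tR)^{p-1}dt=R^{p-1}/p$. So $z'$ and $z''$ have opposite signs, and $R\le|\Delta z|\le2R$. Write $\min\{|z'|,|z''|\}=\sigma R$. Then
\[
|h|=\frac{R^{p-1}(1-\sigma^p)}{p(1+\sigma)}\ge\frac{R^{p-1}(1-\sigma)}{p(1+\sigma)},
\]
so $\sigma>1/3$. Moreover, $h$ is zero or has the sign of the endpoint of larger magnitude. Thus $|g-h|\ge R^{p-1}/2$ at that endpoint, and $|g-h|\ge(R/3)^{p-1}$ at the other. Both quotients in (\ref{eq:D}) are therefore at least $3^{-p}R^{p-2}/2$. This gives $|\Delta\mu|R^{p-2}\le2\cdot3^pD$ and then $|f|\le2\cdot3^pR$, which proves (b).
\end{proof}

We apply Lemma~\ref{lem:scalar} to every entry and obtain numbers $R_{ij},h_{ij},D_{ij},f_{ij}$. Call an entry \emph{null} if $z'_{ij}=z''_{ij}=0$. For a null entry we set all four numbers to zero, so (a) holds trivially. Let $H=(h_{ij})$ and $F=(f_{ij})$. Then
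\begin{equation}\label{eq:H}
\|H^i\|_q\le1,\qquad
\Delta\mu_i\langle H^i,\Delta Z^i\rangle=\frac{\Delta\mu_i}{p}\big(\|Z''^i\|_p^p-\|Z'^i\|_p^p\big)\ge0 .
\end{equation}
The first inequality is immediate for $p=1$. For $p>1$, it holds because $\dot\varphi$, applied entrywise, maps the unit ball of $\ell_p$ into that of $\ell_q$. The second follows from (\ref{eq:mult}): the row with the strictly larger multiplier has norm one.

Let $D_j={\rm diag}(D_{1j},\ldots,D_{sj})$. Let $Q_j$ be obtained from $G^{-1}$ by replacing the rows and columns that correspond to null entries of task $j$ with those of the identity. Its eigenvalues lie in $[1/\kappa,\kappa]$. Multiplying (\ref{eq:diff}) by $G^{-1}$ and using (\ref{eq:secant}) gives
\begin{equation}\label{eq:linear}
(Q_j+D_j)\Delta\mathbf z_j=\delta Q_j\mathbf z_j'-(I+D_j)\mathbf f_j .
\end{equation}
In a null coordinate, this equation reads $0=0$. With $M_j=(Q_j+D_j)^{-1}$, we have
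\begin{equation}\label{eq:M}
\|M_jQ_j\|\le\kappa^2,\qquad \|M_j(I+D_j)\|\le\kappa^2,\qquad M_j\succeq\kappa^{-1}(I+D_j)^{-1}.
\end{equation}
These follow from $\|M_j\|\le\kappa$, from $M_j(I+D_j)=I+M_j(I-Q_j)$ with $\|I-Q_j\|\le\kappa-1$, and from $Q_j+D_j\preceq\kappa(I+D_j)$.

\subsection{Estimating the Upper Bound}

Number the groups in $S$ so that $|\Delta\mu_1|\ge\cdots\ge|\Delta\mu_s|$, and define
\[
E_r=\kappa^2\Big(s\delta+\sum_{i<r}\|F^i\|_p\Big),\qquad r=1,\ldots,s+1 .
\]
In this order, each group costs at most one $p$-th root.

\begin{lemma}\label{lem:step}
There is $C\ge1$, depending only on $p$, such that $\|F^r\|_p^p\le C\kappa sE_r$ for all $r\le s$. Moreover, $\|\Delta Z^i\|_p\le E_{s+1}$ for all $i\in S$.
\end{lemma}

\begin{proof}
Fix $r\le s+1$, and split $\mathbf f_j=\mathbf f_j^{<r}+\mathbf f_j^{\ge r}$ according to the row index. By (\ref{eq:linear}), $\Delta Z=T-W$, where $T$ and $W$ have columns
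\[
\mathbf t_j=\delta M_jQ_j\mathbf z_j'-M_j(I+D_j)\mathbf f_j^{<r},\qquad \mathbf w_j=M_j(I+D_j)\mathbf f_j^{\ge r}.
\]
By (\ref{eq:M}), $|t_{ij}|\le\kappa^2\big(\delta\sum_l|z'_{lj}|+\sum_{l<r}|f_{lj}|\big)$. The triangle inequality in $\ell_p$ gives $\|T^i\|_p\le E_r$ for all $i$. For $r=s+1$ we have $W=0$, which proves the second claim.

Let $r\le s$. If $\Delta\mu_r=0$, then $F^r=0$, so assume $\Delta\mu_r\ne0$. Using $(1+D_{ij})f_{ij}=h_{ij}\Delta\mu_i$, then $W=T-\Delta Z$ and (\ref{eq:H}), we obtain
\[
\mathcal E:=\sum_j\mathbf w_j\tr(Q_j+D_j)\mathbf w_j
=\sum_{i\ge r}\Delta\mu_i\langle H^i,W^i\rangle
\le\sum_{i\ge r}\Delta\mu_i\langle H^i,T^i\rangle
\le s|\Delta\mu_r|E_r .
\]
The last bound in (\ref{eq:M}) gives $\mathcal E\ge\kappa^{-1}\sum_j(1+D_{rj})f_{rj}^2=\kappa^{-1}|\Delta\mu_r|\sum_j|h_{rj}f_{rj}|$. Also $\mathcal E\ge\sum_jD_{rj}w_{rj}^2$. Therefore
\begin{equation}\label{eq:two}
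\sum_j|h_{rj}f_{rj}|\le\kappa sE_r,\qquad \sum_j\frac{D_{rj}w_{rj}^2}{|\Delta\mu_r|}\le sE_r .
\end{equation}
By the first inequality, the entries of type (a) contribute at most $C_p\kappa sE_r$ to $\|F^r\|_p^p$.

For an entry of type (b), we have $R_{rj}\le|w_{rj}|+|t_{rj}|$, so one of these two terms is at least $R_{rj}/2$. Hence
\[
R_{rj}^p\le4R_{rj}^{p-2}w_{rj}^2+2R_{rj}^{p-1}|t_{rj}|
\le4C_p\frac{D_{rj}w_{rj}^2}{|\Delta\mu_r|}+2R_{rj}^{p-1}|t_{rj}| .
\]
We sum over these entries, using (\ref{eq:two}), H\"older's inequality and $\sum_jR_{rj}^p\le2$. The sum is at most $4C_psE_r+4E_r$. Since $|f_{rj}|\le C_pR_{rj}$ for these entries, the first claim follows.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $1<q\le\infty$. There is $K=K(q,s,\kappa)$, nondecreasing in $s$, such that for all $k$, all $Y$ and every unit vector $\ba$,
\[
\|\ba\tr A(X''-X')\|_p\le\lambda''K\,\delta^{(1-1/q)^s}.
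\]
If $q<\infty$, then $K\le C_q(\kappa s)^{3q+1}$, where $C_q$ depends only on $q$.
\end{theorem}

\begin{proof}
Let $K_1=\kappa^2s$ and $K_{r+1}=K_r+\kappa^2(C\kappa sK_r)^{1/p}$. By Lemma~\ref{lem:step}, $E_{r+1}\le E_r+\kappa^2(C\kappa sE_r)^{1/p}$. Since $\delta\le1$, induction gives $E_r\le K_r\delta^{1/p^{r-1}}$.

By (\ref{eq:diff}), $\ba\tr A_S\Delta U=\mathbf c\tr(\delta Z'-\Delta Z)$, where $\mathbf c=G^{-1}A_S\tr\ba$ satisfies $\|\mathbf c\|_1\le\sqrt{\kappa s}$. Thus the bound holds with $K=\sqrt{\kappa s}\,(1+K_{s+1})$. Finally, the $K_r$ increase, so $K_{s+1}\le2C\kappa^3s^2K_{s+1}^{1/p}$. For $q<\infty$, this gives $K_{s+1}\le(2C\kappa^3s^2)^q$.
\end{proof}

A group does not affect the solution before it enters. This saves one root in the screening threshold.

\begin{corollary}\label{cor:margin}
Suppose that group $i$ is nonzero in $X''$. If $q>1$, its margin at $\lambda'$ is at most
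\[
\delta+\min\big\{\sqrt{\kappa s}\,k^\gamma\delta,\ K\delta^{(1-1/q)^{s-1}}\big\}.
\]
If $q=1$, its margin at $\lambda'$ is at most $(1+\sqrt{\kappa s})\delta$.
\end{corollary}

\begin{proof}
We may assume that the margin is positive, so that $X'^i=0$. Consider the problem restricted to the groups in $S\setminus\{i\}$. Its solution at $\lambda'$ is $X'$. Let $\tilde X$ be its solution at $\lambda''$, extended by zero rows. The problem restricted to $S$ has the unique solution $X''\ne\tilde X$ at $\lambda''$, so $\tilde X$ violates (\ref{eq:kkt}) in row $i$. Hence
\[
1<\frac{\|\ba_i\tr(Y-A\tilde X)\|_p}{\lambda''}
\le\|\ba_i\tr\Theta^*(\lambda')\|_p+\delta+\frac{\|\ba_i\tr A(\tilde X-X')\|_p}{\lambda''}.
\]
The last term is zero if $s=1$. Otherwise we bound it by Lemma~\ref{lem:euclid} and Theorem~\ref{thm:upper}, applied to the restricted problem with $s-1$ groups.
\end{proof}

\section{Lower Bounds for Screening the $\ell_1/\ell_q$-Regularized Problems}\label{s:lower}

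In this section, $A$ has full column rank and $G=A\tr A$. We use the standard device of choosing the solution first and the response second; see, e.g.,~\cite{Lorenz}. Given any pair $(X,Z)$ that satisfies (\ref{eq:kkt}), set
\begin{equation}\label{eq:Y}
V=Z+GX,\qquad Y=AG^{-1}V .
\end{equation}
Then $A\tr Y=V$ and $A\tr(Y-AX)=Z$. So $X$ is the unique solution at $\lambda=1$, and $\lambda_{\max}=\max_i\|V^i\|_p$. If $X\ne0$, then $\lambda_{\max}>1$.

In Section~\ref{ss:construct}, we construct a pair for which every root in Section~\ref{s:upper} is lost. We then determine the critical margin in Section~\ref{ss:margin} and treat basic screening rules in Section~\ref{ss:rules}.

\subsection{Constructing the Response Matrix}\label{ss:construct}

The idea is as follows. Replace a task by $n$ copies, each scaled by $n^{-1/p}$. Its share of each dual constraint is unchanged, but its weight in the squared Euclidean norm is multiplied by $n^{1-2/p}$. For $q\ne2$, repetition thus creates heavy and light blocks of tasks. When a heavy block takes an additional share $t$ of the constraint of one group, a light block with small entries must move by about $t^{1/p}$ to compensate. The correlation between features passes this larger movement on to the next group.

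\begin{definition}[Chained Matrix]
Let $A$ have $d\ge2$ linearly independent unit columns, and let $\bb_1,\ldots,\bb_d$ be their Gram--Schmidt orthonormalization. Put $\alpha_r=\langle\ba_{r+1},\bb_{r+1}\rangle>0$ and $\beta_r=\langle\ba_{r+1},\bb_r\rangle$. We call $A$ chained if $\beta_r\ne0$ for $1\le r<d$.
\end{definition}

For $2\le d\le m$, almost every matrix with unit columns is chained. For a chained matrix, let $\bu_0=\mathbf e_1$, and define $\bu_r\in\mathbb R^d$ for $1\le r<d$ by
\[
A\bu_r=\alpha_r\bb_{r+1}-\frac{1+\alpha_r^2}{\beta_r}\,\bb_r .
\]
Taking inner products with the vectors $\bb_i$ and $\ba_i$ shows that
\begin{align}
(\bu_r)_{r+1}&=1, & (\bu_r)_i&=0\ \text{ for } i>r+1 && (r\ge0),\label{eq:u1}\\
(G\bu_r)_{r+1}&=-1, & (G\bu_r)_i&=0\ \text{ for } i<r && (r\ge1).\label{eq:u2}
\end{align}
Let $L\ge1$ bound the absolute values of all entries of the vectors $\bu_r$ and $G\bu_r$. Put $P=p^{d-1}$.

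\begin{lemma}\label{lem:cascade}
Let $A$ be chained and $q\notin\{1,2,\infty\}$. There are constants $\epsilon,c\in(0,1)$ and $C\ge1$, depending only on $q$ and $L$, with the following property. For every $0<\tau\le\epsilon$, there is a pair $X,Z\in\mathbb R^{d\times k_0}$ satisfying (\ref{eq:kkt}), with $k_0\le C^d\tau^{-(P-1)/\gamma}$, such that all rows of $X$ are nonzero and $V=Z+GX$ satisfies
\begin{equation}\label{eq:V}
\|V^1\|_p\le1+\tau^P,\qquad \|V^i\|_p<1\ \ (i\ge2),\qquad \|V^d\|_p\le1-c\tau .
\end{equation}
Moreover, $\bb_d\tr AX=\alpha_{d-1}\epsilon\tau\,\mathbf n$, where $\mathbf n$ is a row vector with $\|\mathbf n\|_p=1$ whose nonzero entries are equal and positive.
\end{lemma}

\begin{proof}
Choose $0<\epsilon\le2^{-p}$ so that
\begin{equation}\label{eq:eps}
2(2L^q)^p\epsilon^{p-1}\le2^{-p}.
\end{equation}
For $0\le r<d$, let $\tau_r=\tau^{p^{d-1-r}}$ and $t_r=\epsilon\tau_r$. For $r\ge1$, we then have
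\[
t_r^p=\epsilon^{p-1}t_{r-1},\qquad t_{r-1}/t_r=\tau_r^{p-1}\le1/2,\qquad (t_r/t_{r-1})^q=1/\tau_{r-1}.
\]

\emph{Block sizes.} For $1\le r<d$, let $N_r=\lceil(\epsilon^p\tau_{r-1}^2)^{-1/|2-q|}\rceil\ge2$. If $q<2$, set $n_{d-1}=1$ and $n_{r-1}=N_rn_r$. If $q>2$, set $n_0=1$ and $n_r=N_rn_{r-1}$. In both cases, $(n_r/n_{r-1})^{2-q}\le\epsilon^p\tau_{r-1}^2$. So the numbers $\omega_r=n_r^{2-q}t_r^q$ satisfy
\begin{equation}\label{eq:mass}
\omega_r/\omega_{r-1}\le\epsilon^p\tau_{r-1}=t_r^p\le1/2 .
\end{equation}
Since $\prod_{r=1}^{d-1}\tau_{r-1}=\tau^{q(P-1)}$ and $\gamma=|2-q|/(2q)$, we have
\[
k_0:=\sum_{r=0}^{d-1}n_r\le2\prod_{r=1}^{d-1}N_r\le C^d\tau^{-(P-1)/\gamma},\qquad C=2\epsilon^{-p/|2-q|}.
\]

\emph{The pair.} Let $X$ consist of blocks $r=0,\ldots,d-1$, where block $r$ has $n_r$ columns equal to $n_r^{-1/p}t_r\bu_r$. Among the vectors $A\bu_r$, only $A\bu_{d-1}$ has a component along $\bb_d$. This proves the last claim of the lemma. By (\ref{eq:u1}),
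\[
\|X^i\|_q^q=\sum_{r\ge i-1}\omega_r|(\bu_r)_i|^q\ge\omega_{i-1}>0 .
\]
Set $z_{ij}={\rm sgn}(x_{ij})|x_{ij}|^{q-1}/\|X^i\|_q^{q-1}$. Then (\ref{eq:kkt}) holds and $\|Z^i\|_p=1$. On block $r$, the row $Z^i$ has a constant value $n_r^{-1/p}\zeta_{ir}$, where
\[
|\zeta_{ir}|^p=\omega_r|(\bu_r)_i|^q/\|X^i\|_q^q,\qquad \sum_r|\zeta_{ir}|^p=1 .
\]
In particular, $\zeta_{ir}=0$ for $r\le i-2$, and $\zeta_{i,i-1}>0$. For $i<d$, (\ref{eq:mass}) gives $|\zeta_{ii}|\le L^qt_i$ and $\sum_{r\ge i}|\zeta_{ir}|^p\le2L^qt_i^p\le1/2$. Hence $\zeta_{i,i-1}\ge1/2$ for $i<d$, and clearly $\zeta_{d,d-1}=1$.

\emph{Row norms.} We have
\[
\|V^i\|_p^p-1=\sum_{r=0}^{d-1}\Big(|\zeta_{ir}+t_r(G\bu_r)_i|^p-|\zeta_{ir}|^p\Big).
\]
The terms with $r>i$ vanish by (\ref{eq:u2}). The term $r=i$, which is present when $i<d$, is at most
$(2L^qt_i)^p=(2L^q)^p\epsilon^{p-1}t_{i-1}$.
The terms with $r\le i-2$ sum to at most
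\[
L^p\sum_{r\le i-2}t_r^p\le L^pt_{i-1}^p\le L^p\epsilon^{p-1}t_{i-1}.
\]
By (\ref{eq:eps}), all terms with $r\ne i-1$ together contribute at most $2^{-p}t_{i-1}$.

It remains to bound the term $r=i-1$. Write $\zeta=\zeta_{i,i-1}\in[1/2,1]$, and note that $t_{i-1}\le1/2$. For $i\ge2$, by (\ref{eq:u2}) this term equals
\[
(\zeta-t_{i-1})^p-\zeta^p\le-\zeta^{p-1}t_{i-1}\le-2^{1-p}t_{i-1}.
\]
Thus $\|V^i\|_p^p\le1-2^{-p}t_{i-1}$. For $i=1$, the term equals $(\zeta+t_0)^p-\zeta^p\le p2^{p-1}t_0$, so $\|V^1\|_p^p\le1+p2^pt_0$. Now use $(1+x)^{1/p}\le1+x/p$, $t_0=\epsilon\tau^P$ and $t_{d-1}=\epsilon\tau$. This gives (\ref{eq:V}) with $c=2^{-p}\epsilon/p$.
\end{proof}

\subsection{Determining the Critical Margin}\label{ss:margin}

\begin{theorem}\label{thm:main}
Let $A$ be chained and $1\le q\le\infty$. Then (\ref{eq:main}) holds for all $k\ge1$ and $0<\delta\le1$, with constants depending only on $A$ and $q$. The lower bound holds already with $\lambda'=\lambda_{\max}$.
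\end{theorem}

\begin{proof}
The upper bound is Corollary~\ref{cor:margin} with $s=d$. For the lower bound, we use (\ref{eq:Y}) with $\lambda''=1$ and $\lambda'=\lambda_{\max}$. Adding zero columns to $X$ and $Z$ preserves (\ref{eq:kkt}) and all row norms, so examples with at most $k$ tasks suffice.

We first show that $\mathcal M_q(A,k,\delta)\ge\delta/3$ for all $q$. Take one task, and let $\sigma=-{\rm sgn}(G_{12})$, $Z=\mathbf e_1+\sigma\mathbf e_2$ and $X=\frac\delta2\mathbf e_1+\xi\sigma\mathbf e_2$ with $\xi>0$. As $\xi\downarrow0$, the first entry of $V$ tends to $1+\delta/2$, and the other entries tend to numbers in $[-1,1]$. Group $2$ is active at $\lambda''$, and its margin at $\lambda_{\max}$ tends to at least $\delta/(2+\delta)\ge\delta/3$. This settles the cases $q\in\{1,2,\infty\}$.

For the other $q$, take the constants of Lemma~\ref{lem:cascade}, and let $\tau_*=(k/C^d)^{-\gamma/(P-1)}$. If $\tau_*>\epsilon$, then $k$ is bounded in terms of $A$ and $q$, and the bound $\delta/3$ suffices. Otherwise, apply the lemma with
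\[
\tau=\max\{\tau_*,\ \epsilon\delta^{1/P}\}\le\epsilon ,
\]
so that $k_0\le k$. Let $\vartheta=\epsilon^P\delta/\tau^P\in(0,1]$. The pair $(\vartheta X,Z)$ also satisfies (\ref{eq:kkt}), and its response has $A\tr Y=(1-\vartheta)Z+\vartheta V$. By (\ref{eq:V}) and the triangle inequality,
\[
1<\lambda_{\max}\le1+\vartheta\tau^P\le1+\delta,\qquad \|\ba_d\tr Y\|_p\le1-c\vartheta\tau .
\]
Group $d$ is active at $\lambda''$, and its margin at $\lambda_{\max}$ is at least
\[
c\vartheta\tau=c\epsilon^P\delta\tau^{1-P}=c\epsilon^P\min\big\{C^{-d\gamma}k^\gamma\delta,\ \epsilon^{1-P}\delta^{1/P}\big\}.
\]
Since $1/P=(1-1/q)^{d-1}$, the proof is complete.
\end{proof}

\begin{remark}
For $q\ne2$, the exponent in Theorem~\ref{thm:upper} is optimal for every $s$. A larger exponent would improve Corollary~\ref{cor:margin} and contradict Theorem~\ref{thm:main} with $d=s+1$.
\end{remark}

The construction also shows that the strong rule cannot be made safe for all $k$ by enlarging its slope.

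\begin{corollary}\label{cor:strong}
Let $A$ be chained, $q\notin\{1,2,\infty\}$ and $\Lambda>0$. There are $k$, $Y$ and $\lambda<\lambda_{\max}$ such that group $d$ is active at $\lambda$, although $\|\ba_d\tr Y\|_p<\lambda-\Lambda(\lambda_{\max}-\lambda)$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:cascade} with $\tau$ so small that $\Lambda\tau^P<c\tau$, and take $\lambda=1$.
\end{proof}

This applies to any two features that are neither parallel nor orthogonal. For such features, $G^{-1}$ is diagonally dominant, so the strong rule ($\Lambda=1$) is safe when $q=1$~\cite{Strong}.

\subsection{Limits of Basic Screening Rules}\label{ss:rules}

We now let the number of features grow slowly and obtain the largest possible margin.

\begin{theorem}\label{thm:jump}
Fix $q\notin\{1,2,\infty\}$ and $0<\eta\le1/2$. For every sufficiently small $\delta>0$, there is an instance of (\ref{eq:problem}) with $O(\log\log(1/\delta))$ features and at most $\delta^{-1/\gamma}(\log(1/\delta))^{O(1)}$ tasks such that:
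\begin{itemize}
\item[(i)] $\|A\tr A-I\|\le\eta$, and the columns of $Y$ lie in the range of $A$;
\item[(ii)] $1<\lambda_{\max}\le1+\delta$, and every group is active at $\lambda=1$;
\item[(iii)] one feature $\ba_*$ is orthogonal to all columns of $Y$ and to all features that attain $\lambda_{\max}$.
\end{itemize}
The implied constants depend only on $q$ and $\eta$.
\end{theorem}

\begin{proof}
Let $\rho=\eta/4$. For orthonormal $\bb_1,\ldots,\bb_d$, put $\ba_1=\bb_1$ and $\ba_{r+1}=\rho\ba_r+\sqrt{1-\rho^2}\,\bb_{r+1}$. Then $G_{il}=\rho^{|i-l|}$, so $\|G-I\|\le2\rho/(1-\rho)\le3\rho$. Also $\alpha_r=\sqrt{1-\rho^2}$ and $\beta_r\ge\rho\sqrt{1-\rho^2}$. Hence the matrix is chained, and $\|A\bu_r\|_2$, $\|\bu_r\|_2$ and $\|G\bu_r\|_2$ are bounded in terms of $\rho$ alone. The constants in Lemma~\ref{lem:cascade} can therefore be chosen independently of $d$.

For $\delta\le\epsilon^p$, let $d\ge2$ be the largest integer with $\tau:=\delta^{1/p^{d-1}}\le\epsilon$. Then $\tau>\epsilon^p$, $\tau^P=\delta$ and $d=O(\log\log(1/\delta))$. Lemma~\ref{lem:cascade} gives a pair $(X,Z)$ with at most $C^d\delta^{-1/\gamma}$ tasks, as required.

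Place $\ell$ copies of the matrix in mutually orthogonal subspaces, and give each copy the rows of $X$ and $Z$. The tasks are shared by all copies. Here $\ell$ is the least integer with $\sqrt{\ell(1-\rho^2)}\,\epsilon^{1+p}\ge2/\rho$, so it depends only on $q$ and $\eta$. Let $\bb$ be the sum of the $\ell$ copies of $\bb_d$, divided by $\sqrt\ell$. Let $\Phi$ be the sum of the $\ell$ copies of $AX$. By Lemma~\ref{lem:cascade},
\[
\bb\tr\Phi=\Gamma\mathbf n,\qquad \Gamma=\sqrt{\ell(1-\rho^2)}\,\epsilon\tau\ge2/\rho .
\]

Fix $0<\xi<c\tau$, and put $\nu=(1+\xi)/\Gamma\le\rho$. With a new unit vector $\bb_*$ orthogonal to all copies, add the feature
\[
\ba_*=-\nu\bb+\sqrt{1-\nu^2}\,\bb_* .
\]
Give it the row $\xi\mathbf n$ in $X$ and the row $\mathbf n$ in $Z$. These rows satisfy (\ref{eq:kkt}), because the nonzero entries of $\mathbf n$ are equal. Define $V$ and $Y$ by (\ref{eq:Y}) for the enlarged matrix. The new row of $V$ is
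\[
\ba_*\tr Y=\mathbf n+\ba_*\tr\Phi+\xi\mathbf n=(1-\nu\Gamma+\xi)\mathbf n=\mathbf 0 .
\]
The feature $\ba_*$ is orthogonal to every old feature except the last one in each copy. The rows of $V$ for these last features change by at most $\xi<c\tau$ in $\ell_p$, and all other old rows are unchanged. By (\ref{eq:V}), only the first feature of each copy can have a row of norm greater than one, and this norm is at most $1+\delta$. This proves (ii) and (iii).

Finally, the inner products of $\ba_*$ with the old features form a vector of Euclidean norm at most $\nu$. So the enlarged Gram matrix is within $3\rho+\nu\le\eta$ of the identity. Together with (\ref{eq:Y}), this proves (i).
\end{proof}

\begin{remark}
The number of features is optimal. By Corollary~\ref{cor:margin} with $\kappa=2$, an instance with $s$ features and these properties satisfies $1\le\delta+C_q(2s)^{3q+1}\delta^{1/p^{s-1}}$. This forces $s=\Omega(\log\log(1/\delta))$. For $q\in\{1,2\}$, the same corollary forces $s=\Omega(\delta^{-2})$.
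\end{remark}

Theorem~\ref{thm:jump} exhibits an active group that looks irrelevant. To conclude that a safe rule must keep groups that are in fact inactive, we specify what the rule can see. Let $A_{\max}$ consist of the features that attain $\lambda_{\max}$.

\begin{definition}[Basic Groupwise Rule]
A basic groupwise rule decides whether to discard group $i$ at $\lambda<\lambda_{\max}$ as an arbitrary function of
\[
q,\quad \lambda,\quad i,\quad \ba_i,\quad Y,\quad A_{\max},\quad A\tr Y,\quad A\tr A_{\max},\quad\text{and the spectrum of }A\tr A .
\]
\end{definition}

This class contains the basic Smin rule and the basic forms of SAFE and EDPP. It also contains every test that maximizes $\|\ba_i\tr\Theta\|_p$ exactly over a region of any shape built from these data. It does not contain rules that use iterates of a solver, or inner products between two features outside $A_{\max}$.

\begin{corollary}\label{cor:rules}
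Fix $q\notin\{1,2,\infty\}$ and $0<\eta\le1/2$. For every sufficiently large $k$ and every $N\ge1$, there are an instance with $k$ tasks and $\|A\tr A-I\|\le\eta$, and a parameter $\lambda<\lambda_{\max}$ with
\[
\lambda_{\max}/\lambda-1\le k^{-\gamma}(\log k)^{O(1)},
\]
at which $O(\log\log k)$ groups are active, $N$ groups are inactive, and no safe basic groupwise rule discards any group.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:jump} with $\delta=k^{-\gamma}(\log k)^{C'}$, where the constant $C'$ is large enough that at most $k$ tasks are used. Add zero tasks to reach $k$. Append $N$ orthonormal features supported on $N$ new samples, on which $Y$ and the old features vanish. At $\lambda=1$, the appended groups are inactive and all others are active.

Fix an appended group $i$. Let $\Pi$ be the reflection that exchanges $\ba_i$ and $\ba_*$ and fixes all vectors orthogonal to both. By (iii), $\Pi Y=Y$ and $\Pi A_{\max}=A_{\max}$. Let $\tilde A$ be $\Pi A$ with the columns in positions $i$ and $*$ exchanged. Its $i$-th column is $\Pi\ba_*=\ba_i$, and $\tilde A\tr\tilde A$ has the same spectrum as $A\tr A$. Rows $i$ and $*$ of $A\tr Y$ and of $A\tr A_{\max}$ are zero, so
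\[
\tilde A\tr Y=A\tr Y,\qquad \tilde A_{\max}=A_{\max},\qquad \tilde A\tr\tilde A_{\max}=A\tr A_{\max}.
\]
The rule thus makes the same decision on group $i$ for $(A,Y)$ and $(\tilde A,Y)$. The solution for $(\tilde A,Y)$ is the old one with rows $i$ and $*$ exchanged, so group $i$ is active there. A safe rule must keep it.
\end{proof}

\begin{remark}\label{rem:match}
On the same data, a Euclidean ball test succeeds at a step that is smaller only by a polylogarithmic factor. Since $\Theta^*(\lambda)$ is the projection of $Y/\lambda$ onto a convex set~\cite{WLY}, at step $\delta$ it lies within distance $\delta\|Y\|_F/\lambda_{\max}$ of $Y/\lambda_{\max}$. Let $d_0=O(\log\log k)$ be the number of features in Theorem~\ref{thm:jump}. By (i),
\[
\|Y\|_F\le\sqrt2\,\|A\tr Y\|_F\le\sqrt{2d_0}\,k^{\max\{1/2-1/p,\,0\}}\lambda_{\max}.
\]
The map $\Theta\mapsto\ba_i\tr\Theta$ has norm $k^{\max\{1/p-1/2,\,0\}}$ from the Frobenius norm to $\ell_p$. So the ball test discards all $N$ appended groups whenever $\delta<k^{-\gamma}/\sqrt{2d_0}$. The test in~\cite{WLY} bounds this operator norm by $k^{1/p}$. Once that bound is replaced by the exact norm, Corollary~\ref{cor:rules} shows that no safe basic groupwise rule can gain a further power of $k$ in the worst case.
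\end{remark}

\section{Conclusion}

We have determined the order of the margin needed for safe sequential screening in $\ell_1/\ell_q$-regularized multi-task regression, for every $q$ and almost every data matrix of full column rank.

First, for $q>1$ the residual correlations are H\"older continuous uniformly in the number of tasks, and each active group multiplies the exponent by $1-1/q$. Second, this loss does occur unless $q\in\{1,2,\infty\}$. With $O(\log\log k)$ nearly orthonormal features, it already makes the Euclidean estimate sharp up to logarithmic factors.

These are worst-case results over the responses, and we have not optimized the constants for practical use. We leave open the optimal exponent when the active features are linearly dependent, the exact logarithmic factor in Corollary~\ref{cor:rules}, and the optimal dependence of the Lipschitz constant on $s$ when $q=\infty$.

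\end{document}
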